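\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1} }
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal F}
\newcommand{\fst}{\mathrm{first}}
\newcommand{\lst}{\mathrm{last}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\fresh}{\mathrm{fresh}}
\newcommand{\wor}{\mathrm{worth}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Randomized $O(\log n)$-Approximation for the\\ Diffusion of Networking Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the technology diffusion problem of Goldberg and Liu, a node of a connected $n$-node graph adopts a new protocol once adopting would place it in a connected component of adopters whose size meets its threshold. The goal is a smallest set of early adopters that makes every node adopt. The problem is at least as hard to approximate as set cover. The best published ratio is $O(\min\{r,\ell\}\log n)$, where $r$ is the diameter and $\ell$ is the number of distinct thresholds, and it was open whether these two parameters can be avoided.

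We give a randomized polynomial-time $O(\log n)$-approximation for every diameter and every threshold function. The ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm rounds a linear program in stages. Each stage shares paths among many unmet thresholds by a local form of submodular orienteering, and the costs of the stages form a convergent series.

\para{Keywords.} Approximation algorithms, diffusion processes, linear programming, network design.
\end{abstract}

\section{Introduction}

A protocol such as IPv6 or secure BGP helps two networks only if every network on some path between them runs it. Goldberg and Liu~\cite{GL} built a model of adoption on this fact, and asked how a regulator should choose the early adopters that set off a complete upgrade. When adoption depends only on a node's neighbors, as in the threshold model of~\cite{KKT} with known thresholds, the corresponding question is hard to approximate within any polylogarithmic factor~\cite{Chen}. Goldberg and Liu showed that dependence on remote nodes can make it much easier. We determine how much easier, up to a constant factor.

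\para{Model.} We are given a connected graph $G(V,E)$ on $n$ nodes and thresholds $\theta:V\to\{2,\dots,n\}$. Initially the nodes of a \emph{seedset} $S$ are active. An inactive node $u$ activates, permanently, when its component in the subgraph induced by $u$ and the active nodes has at least $\theta(u)$ nodes. A seedset is \emph{feasible} if all nodes eventually activate. We write $\opt$ for the least size of a feasible seedset.

\subsection{Our results.}

\begin{theorem}[Main result]\label{thm:main}
There is a randomized polynomial-time algorithm that, for every connected $n$-node graph and every threshold function, returns a feasible seedset. With probability at least $1-1/n$ the seedset has size $O(\log n)\cdot\opt$.
\end{theorem}

\para{Only the dependence on $n$ is necessary.} Let $r$ be the diameter and $\ell$ the number of distinct thresholds. The ratio in~\cite{GL} is $O(r\ell\log n)$. K\"onemann, Sadeghian and Sanit\`a~\cite{KSS} improved it to $O(\min\{r,\ell\}\log n)$, which is still linear in $n$ or worse on some inputs. Esfandiari et al.~\cite{EHK} posed the question of whether $r$ and $\ell$ can be avoided, and obtained $O(\log\ell)$ on spiders. Theorem~\ref{thm:main} answers the question in general. In the other direction, set cover reduces to our problem with a constant loss in the ratio~\cite[Lemma E.1]{GL}, and set cover is NP-hard to approximate within a sublogarithmic factor~\cite{DS}. So the best ratio attainable in randomized polynomial time is $\Theta(\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our constants, including the exponent of the running time, are very large.

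\para{Two logarithms that must not multiply.} It suffices to let a root reach $t$ nodes, for every $t$, through seeds and nodes of threshold at most $t$. We first connect the nodes to which a relaxation gives constant weight. This leaves a deficit at each $t$. Deficits come in $\log n$ magnitudes, and one path of an optimal solution can serve each magnitude at each of $\log n$ distance scales. Repairing the deficits separately pays the product. Sharing paths among them is a submodular orienteering problem. It loses a logarithm in each round of a covering algorithm, and constantly many rounds do not suffice.

We work in stages, with a parameter $m$ that grows doubly exponentially. A stage cuts the distance scales into $m$ layers and pays separately only for the last stretch to each target. In $O(\log m)$ rounds it shrinks the outstanding demand by a $\poly(m)$ factor, which pays for the separate stretches of the next stage. The main point is that the shared paths cost only $O(\opt\cdot\log n/\log^{3/2}m)$ per round, so the total over all stages converges. A factor $\log m$ of this saving comes from searching inside small balls, where we can afford to remember more partial solutions. A factor $\sqrt{\log m}$ comes from letting long paths serve targets in many finer layers on their way.

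\para{Relationship to earlier techniques.} Our search builds on the history exchanges that Hajiaghayi and Yun~\cite{HY} introduced for group Steiner tree. Belgi and Nutov~\cite{BN} developed them into a polynomial-time logarithmic approximation for submodular orienteering, previously known only in quasi-polynomial time~\cite{CP}. In $N$ steps their search replaces $O(N\log N)$ entries. We need, and prove, a version that uses more memory to replace $O(N\log N/\log b)$. Serving a target at a rate inverse to its depth recalls~\cite{GKR}, and the accounting of ball growth recalls~\cite{FRT}. Treating heavy and light variables separately, with cuts generated by the rounding, is the knapsack-cover method~\cite{CFLP}; see~\cite{BP,EHK,BN} for related uses. Our thinning step is in the spirit of quasi-uniform sampling~\cite{Var}.

\para{Organization.} Section~\ref{sec:lp} gives the relaxation. Section~\ref{sec:round} rounds it, assuming one proposition. Sections~\ref{sec:ref} and~\ref{sec:search} prove that proposition, using three lemmas whose proofs are in Appendices~\ref{app:batch}--\ref{app:hist}. Logarithms are binary, and $C$ denotes large absolute constants. We may assume that $n$ exceeds any fixed constant.

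\section{Linearization \& the relaxation}\label{sec:lp}

\para{Reached sets.} A node $v$ is \emph{free at time} $t\in[n]$ if $\theta(v)\le t$. All our seedsets contain a root $\rho$. Let $A_t(S)$ be the component of $\rho$ in the subgraph induced by $S$ and the nodes free at time $t$.

\begin{lemma}\label{lem:feas}
If $|A_t(S)|\ge t$ for all $t\in[n]$, then $S$ is feasible.
\end{lemma}
\begin{proof}
We have $A_1(S)\subseteq S$. Once $A_{t-1}(S)$ is active, every node of threshold at most $t$ that touches the active component of $\rho$ activates. Hence $A_t(S)$ becomes active.
\end{proof}

Node $u$ \emph{covers} $v$ at time $t$ if some $u$--$v$ path, possibly trivial, has all nodes other than $u$ free at time $t$. Let $G_t$ join two nodes when some path between them has its interior free at time $t$. Both relations grow with $t$. If we seed a tree of $G_t$ that meets $A_t(S)$, then $A_t$ acquires the tree and all nodes it covers at time $t$.

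\para{The reference sequence.} By~\cite[Lemma 2.1]{GL} there is an ordering $T:V\to[n]$ in which every prefix is connected and at most $2\opt$ nodes are \emph{early}, meaning $T(v)<\theta(v)$. We guess its first node $\rho$, which is early, and the number $k$ of early nodes. Give every other node a parent among its earlier neighbors. The \emph{anchor} $q(v)$ is the nearest early ancestor of $v$, possibly $v$ itself. It covers $v$ from time $T(v)$ on. The early nodes form a tree $\mathcal T$ under ancestry, in which $u$ is adjacent to its parent in $G_t$ for all $t\ge T(u)$.

\para{The outer relaxation.} We use variables $x_u\ge0$ and $y_{v,t}\in[0,1]$ with
\begin{equation}\label{eq:outer}
y_{\rho,1}=1,\qquad y_{v,n}=1,\qquad \sum_u x_u\le k,\qquad y_{v,t}\le\sum_{u\text{ covers }v\text{ at time }t}x_u .
\end{equation}
These hold for the indicator $x^*$ of the early nodes and the indicators $y^*_{v,t}$ of $T(v)\le t$. A \emph{cut} is a linear inequality that the current point violates and the starred point satisfies.

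Put $\eta=1/2000$. Given $y$, the \emph{deadline} $e(v)$ is the first $t$ with $y_{v,t}\ge\eta$. Let $H_t=\{v:e(v)\le t\}$.

\begin{lemma}\label{lem:heavy}
In polynomial time we find either a cut or a set $S_0$ of size $O(k\log n)$ with $H_t\subseteq A_t(S_0)$ for all $t$.
\end{lemma}
\begin{proof}
The vector $x/\eta$ fractionally covers every node at its deadline, so greedy set cover gives a set $X$ of size $O(k\log n)$ that does so integrally. For each $u\in X$, among the nodes that $u$ covers at their deadlines, mark one with least deadline. List the marked nodes by deadline as $v_1,v_2,\dots$, and put $v_0=\rho$. Let $\delta_i$ be the distance in $G_{e(v_i)}$ from $v_i$ to $\{v_0,\dots,v_{i-1}\}$. Seeding $X$ and these shortest paths reaches every node by its deadline.

We bound the cost as for greedy Steiner trees~\cite{IW,CNS}. Consider only the $v_i$ with $T(v_i)\le e(v_i)$, including $v_0$. For $i\ge1$ we have $\delta_i\le2+d_i$, where $d_i$ is the distance in $\mathcal T$ from $q(v_i)$ to the nearest anchor of an earlier such node. If $j$ of the $d_i$ are at least $d$, then $j+1$ anchors are pairwise at distance at least $d$, and a tour of $\mathcal T$ gives $jd\le2k$. So $y^*$ satisfies
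$\sum_i\delta_i\,y_{v_i,e(v_i)}\le2|X|+2k(1+\ln n)$.
Either this is a cut, or $\sum_i\delta_i=O(k\log n)$.
\end{proof}

From now on every seedset contains $S_0$. We may therefore \emph{add to $G_t$ an edge from $\rho$ to every node of $H_t$}, and the statement above about seeding trees remains true.

\para{Rows and spans.} If $s>|H_s|$, the \emph{row} of time $s$ is the power of two $D$ with $D\le s-|H_s|<2D$. Other times have no row and need no further work. A \emph{span} $I$ is a nonempty set of times that are consecutive among the times of one row. Its endpoints are $\fst(I)$ and $\lst(I)$. There are at most $n^2$ spans.

\para{Stages.} Fix a large constant $h_0$. Stage $c=1,2,\dots$ has parameters
\[
h=2^ch_0,\qquad Q=8^h,\qquad b=Q^h,\qquad m=b^8,\qquad w=\lceil3\log n/m\rceil,\qquad \alpha=\log n/h^3,
\]
which carry the subscript $c$ when needed. Thus $\log m=24h^2$ and $m_{c+1}=m_c^4$. The \emph{regular} stages $c=1,\dots,c_*$ are those with $m_c\le\sqrt{\log n}$. They are followed by a \emph{final} stage $c_*+1$, for which we instead set $m=\log n$ and $\alpha=1$.

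\para{The inner relaxation.} Once $y$ is fixed, we introduce variables $z_{I,v}\ge0$ for spans $I$ and nodes with $e(v)>\lst(I)$, and variables $p_{I,c}\ge0$. Informally, $z_{I,v}$ says that $v$ counts toward the deficit throughout $I$, and $p_{I,c}$ is the part of its cost that stage $c$ cannot share. Write $z_I(U)=\sum_{v\in U}z_{I,v}$ and $p_c(\F)=\sum_{I\in\F}p_{I,c}$. For each time $s$ of each row $D$, each node $v$ and each stage $c$ we require
\begin{equation}\label{eq:inner}
\sum_{I\ni s}z_{I,v}\le2y_{v,s},\qquad
\frac D{50}\le\sum_{I\ni s}z_I(V)\le3D,\qquad
\sum_Ip_{I,c}\le Cm_c^2k\log n .
\end{equation}
Section~\ref{sec:ref} constructs a point $(z^*,p^*)$, depending on $e$, that satisfies these constraints with $y^*$ in place of $y$.

\para{Round or cut.} All cuts that we generate have encoding length bounded by a fixed polynomial in $n$. Given such cuts, the ellipsoid method stops after polynomially many queries, either because a query point is accepted or because the collected inequalities are inconsistent~\cite{GLS}. We run it on $(x,y)$. For each point that satisfies~\eqref{eq:outer} and passes Lemma~\ref{lem:heavy}, we run it again on $(z,p)$.

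If the inner inequalities become inconsistent, a basic Farkas certificate combines them into an inequality in $y$ alone that the current $y$ violates. It holds for $y^*$, since $(z^*,p^*)$ solves the same system with $y^*$. Its multipliers depend only on the coefficients of $z$ and $p$, so it has bounded length and serves as an outer cut. For the right guesses of $\rho$ and $k$ the outer inequalities stay consistent. It therefore suffices to turn any point satisfying~\eqref{eq:inner} into either a cut or a feasible seedset of size $O(k\log n)$.

\section{Rounding algorithm}\label{sec:round}

\subsection{Requests and purchases}

Let $S$ be the current seedset and $\F$ a family of spans. A \emph{request} $g$ has a span $I_g$, of row $D_g$, a weight $\lambda_g>0$, and a set $U_g$ of \emph{targets}. Targets have deadlines after $\lst(I_g)$ and lie outside $A_{\fst(I_g)}(S)$. For a set $B$ of new seeds and a vector $z$ define
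\[
\gain(B)=\sum_g\lambda_g\min\Big\{1,\frac{|U_g\cap A_{\fst(I_g)}(S\cup B)|}{D_g}\Big\},\qquad
\val(z)=\sum_g\frac{\lambda_g}{D_g}\sum_{I\in\F,\ I\supseteq I_g}z_I(U_g).
\]

\begin{proposition}[Purchases]\label{prop:buy}
For every deadline function $e$ there is a point $(z^*,p^*)$, satisfying~\eqref{eq:inner} with $y^*$, for which a randomized polynomial-time procedure does the following. Its input is $e$, a stage $c$, a seedset $S\supseteq S_0$, a family $\F$, polynomially many requests, and numbers $\mu,W_0>0$ with $\sum_g\lambda_g\le\poly(n)W_0$. If
\begin{equation}\label{eq:test}
\val(z^*)-2\mu\,p^*_c(\F)\ge W_0,
\end{equation}
then with probability at least $1-2^{-n}$ it finds $B$ with $|B|<C(1/\mu+k\alpha_c/W_0)\,\gain(B)$.
\end{proposition}

\subsection{Thinning a family of spans}

Let $K_s=A_s(S)\setminus H_s$. A time $s$ of row $D$ is \emph{finished} if $|K_s|\ge2D$, which implies $|A_s(S)|\ge s$. Put $\fresh_s(\F)=\sum_{I\in\F,\,I\ni s}z_I(V\setminus K_s)$. The next lemma retires most of a family, in exchange for many more nodes than the retired spans promised. It ignores the failure probability in Proposition~\ref{prop:buy}.

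\begin{lemma}[Thinning]\label{lem:thin}
Let $p_c(\F)\le P$ for a positive integer $P\le\poly(n)$. Let each $I\in\F$ have a positive integer weight $\lambda_I\le\poly(n)$, and let $1/\poly(n)\le\epsilon,\delta<1$. In polynomial time we either find a cut, or add
$O\big((P+k\alpha_c)\,\epsilon^{-1}\log\frac2{\epsilon\delta}\big)$
seeds and find $\F'\subseteq\F$ with $\lambda(\F')\le\delta\lambda(\F)$ and the following property. For every time $s$, of row $D$, that remains unfinished, $|K_s|$ grows by at least
$200\,(\fresh_s(\F\setminus\F')-2\epsilon D)$,
where $\fresh_s$ is measured before the additions.
\end{lemma}

\begin{proof}
In the construction of the requests, $K_s$ has its initial value. Order $\F$ by decreasing cardinality. Fix $I\in\F$, of row $D$, with endpoints $t_1\le t_2$. Let $\F_I$ consist of $I$ and the spans before it. A span of $\F_I$ that meets $I$ contains $t_1$ or $t_2$. For $s\in I$ and $i=1,2$, let $M_i(s)$ be the contribution to $\fresh_s(\F_I)$ of the spans containing $t_i$.

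\para{The requests of $I$.} For each positive multiple $\xi\le3D$ of $\epsilon D$ we create requests of weight $\lambda_I$ and \emph{size} $\xi$, whenever the times named below exist.
\begin{itemize}
\item Take the last $s\in I$ with $M_1(s)\ge\xi$. Create a request with span $I\cap[t_1,s]$ and targets $\{v:e(v)>s\}\setminus K_s$.
\item The sets $K_s\cap\{v:e(v)>t_2\}$ grow with $s\in I$. Ignore the times at which this set has $2D$ nodes or more, since they are finished. Cut the others into $O(1/\epsilon)$ stretches, in each of which it grows by less than $\epsilon D$. In each stretch take the first $s$ with $M_2(s)\ge\xi$. Create a request with span $I\cap[s,t_2]$ and targets $\{v:e(v)>t_2\}\setminus K_s$.
\end{itemize}
This gives $O(\epsilon^{-2})$ requests for $I$. A request $g$ of size $\xi_g$ is \emph{met} once $500\xi_g$ of its targets have entered $A_{\fst(I_g)}(S)$.

Suppose all requests of $I$ are met, and let $s\in I$ be unfinished. If $M_1(s)\ge\xi$, the first kind of request has added $500\xi$ nodes to $K_s$. If $M_2(s)\ge\xi$, the second kind has added at least $500\xi-\epsilon D\ge499\xi$. As $M_1(s)+M_2(s)\ge\fresh_s(\F_I)$, the growth is at least $200(\fresh_s(\F_I)-2\epsilon D)$. We let $\F'$ be the spans that have an unmet request at the end. Taking $I$ to be the last span of $\F\setminus\F'$ that contains $s$ proves the stated property.

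\para{Meeting the requests.} We keep only the unmet requests, and delete targets as they are reached. Let $n_g$ be the number deleted from $g$, and put
\[
\Phi=\sum_{g\text{ unmet}}\lambda_g\Big(1-\frac{n_g}{1000\xi_g}\Big).
\]
This lies between half the weight of the unmet requests and all of it. Buying $B$ lowers $\Phi$ by at least $\gain(B)/3000$.

Initially the spans of $\F$ that contain $I_g$ put mass at least $\xi_g$ on $U_g$. By~\eqref{eq:inner} at time $\lst(I_g)$, they put less than $2\eta$ on any one target. So mass at least $\xi_g/2$ remains while $g$ is unmet, and $\val(z)\ge\frac\epsilon2\sum_g\lambda_g\ge\frac\epsilon2\Phi$.

Choose a power of two $W_0\in(\val(z)/4,\val(z)/2]$, put $\mu=W_0/(4P)$, and call Proposition~\ref{prop:buy}. If it fails, then $\val(z)-2\mu p_c(\F)\le W_0$ holds at the starred point. At the current point the left side is at least $\frac32W_0$, so this is a cut. Otherwise we buy $B$, and $|B|=O((P+k\alpha_c)/\epsilon)\cdot\Delta\Phi/\Phi$, where $\Delta\Phi$ is the decrease in $\Phi$. We repeat until the unmet requests weigh at most $\delta\lambda(\F)$. Every purchase reaches a new target, so there are polynomially many. Initially $\Phi=O(\epsilon^{-2})\lambda(\F)$, so the ratios $\Delta\Phi/\Phi$ sum to $O(\log\frac2{\epsilon\delta})$.
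\end{proof}

\subsection{Combining the stages}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_1$ be all spans. We maintain $p_c(\F_c)\le P_c$, where $P_1=\lceil Cm_1^2k\log n\rceil$ and $P_c=\lceil k\log n/m_c\rceil$ for $c>1$.

In a regular stage, apply Lemma~\ref{lem:thin} to $\F_c$ with
\[
\epsilon_c=\frac1{1000c^2},\qquad \lambda_I=1+\lfloor n^2p_{I,c+1}\rfloor,\qquad \delta=\frac1{Cm_{c+1}^3},
\]
and let $\F_{c+1}$ be the family that remains. By~\eqref{eq:inner}, a suitable $C$ gives $p_{c+1}(\F_{c+1})\le P_{c+1}$. We have $\log m_{c+1}=O(h_c^2)$, also for $c=c_*$. The first stage costs $O(k\log n)$, since $m_1$ is a constant. The other regular stages together cost
\[
O(k\log n)\sum_cc^2h_c^2\Big(\frac1{m_c}+\frac1{h_c^3}\Big)=O(k\log n)\sum_c\frac{c^2}{2^c}=O(k\log n).
\]
In the final stage take $\epsilon=1/2000$, unit weights and $\delta=n^{-3}$. No span remains. Since $P=k$ and $\alpha=1$, the cost is $O(k\log n)$.

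Suppose a time $s$ of row $D$ is still unfinished. Every span was retired in some stage. Measured at the end, which can only lower it, the fresh mass at $s$ is at least $D/50-2\eta\cdot2D$. The values $2\epsilon$ of all stages sum to less than $1/200$. So $|K_s|$ has grown by at least $200(1/50-1/500-1/200)D>2D$, a contradiction. Lemma~\ref{lem:feas} now gives feasibility.

We run the algorithm for all guesses of $\rho$ and $k$, and return the smallest feasible set found, or $V$ if there is none. For the right guesses, all of the polynomially many cuts are valid except with exponentially small probability.
\end{proof}

\section{The reference solution}\label{sec:ref}

Fix $e$. This section is part of the analysis only. A \emph{prize} is a node with $T(v)<e(v)$. It is \emph{alive} at the times $s$ with $T(v)\le s<e(v)$. At a time of row $D$ at least $s-|H_s|\ge D$ prizes are alive.

\subsection{Ears, segments and layers}

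For $u\in\mathcal T$ let $a(u)$ be the least deadline of a prize anchored in the subtree of $u$. Ignore $u$ if there is no such prize. Then $T(u)<a(u)$. Unless a prize anchored at $u$ itself attains $a(u)$, link $u$ to one child with the same value. The links form disjoint paths, which we call \emph{ears}. An ear with value $a$ is a path in $G_a$. Its bottom node covers a node of $H_a$, and so is within distance $2$ of $\rho$ in $G_a$.

Repeat the last node of each ear until its number of positions is a power of two. There are now at most $2k$ positions. A \emph{segment} $J$ is a dyadic interval of the positions of one ear. Write $|J|$ for its length and $o(J)$ for its first node. A segment of an ear with value $a$ is \emph{open} at time $t$ if $t\ge a$ and $o(J)$ is within distance $4|J|$ of $\rho$ in $G_t$. Otherwise it is \emph{closed}. An open segment stays open, its parent is open too, and the whole ear is open at time $a$.

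Let $\mathrm{Ball}(J)$ be the ball of radius $4|J|$ about $o(J)$ in $G_a$. These balls are nested along with the segments. Put
\[
\psi(J)=\log|J|+\log|\mathrm{Ball}(J)|\le3\log n .
\]
In a regular stage, \emph{layer} $j\ge0$ consists of the maximal segments with $\psi\le jw$, together with the unit segments lying in none of these. Each layer partitions the positions and refines the next. Layer $0$ consists of unit segments, and layers $j\ge m$ consist of whole ears. Suppose $J\subsetneq J'$ lie in layers $j$ and $j+d$. The parent $J^+$ of $J$ has $\psi(J^+)>\psi(J')-dw$. Both terms of $\psi$ are monotone, so
\begin{equation}\label{eq:local}
|J|\ge2^{-dw-1}|J'|\qquad\text{and}\qquad|\mathrm{Ball}(J^+)|\ge2^{-dw}|\mathrm{Ball}(J')| .
\end{equation}

Let $\mathcal S_c$ be the union of the layers in a regular stage, and the set of all segments in the final stage. Its total length is $O(m_ck)$. Define a measure $\Gamma_c$ on times by placing mass $1$ at $a(u)$ for each $u\in\mathcal T$, and mass $|J|$ at the time when $J$ opens for each $J\in\mathcal S_c$. Its total mass is $O(m_ck)$.

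\subsection{Batches}

A \emph{batch} is a span $I$, of row $D$, with a set $P$ of at most $D$ prizes that are alive throughout $I$. Its \emph{window} is the interval $(\fst(I),\max_{v\in P}e(v)]$. The following lemma is proved in Appendix~\ref{app:batch}.

\begin{lemma}[Batches]\label{lem:batch}
Let $\gamma$ be a measure on $[n]$ of total mass at most $1$ that gives each time mass at least $1/(2n)$. There is a random collection of batches with two properties.
\begin{enumerate}
\item For each time $s$ of row $D$, the batches whose spans contain $s$ have total size at most $3D$, and at least $D/50$ in expectation. No prize is in more than two of them.
\item The $\gamma$-measures of the windows sum to $O(\log n)$.
\end{enumerate}
\end{lemma}

We apply it with $\gamma(t)=1/(2n)+\sum_c\Gamma_c(t)/(Cm_c^2k)$. Let $z^*_{I,v}$ be the expected number of batches with span $I$ that contain $v$. This gives the first two constraints of~\eqref{eq:inner} with $y^*$.

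\subsection{Offers}

Fix a stage $c$ and a batch $(I,P)$, and put $t=\fst(I)$. For $v\in P$, climb $\mathcal T$ from $q(v)$ to the first node with $a(\cdot)\le t$, or to $\rho$ if there is none. This is the \emph{attachment point} of $v$. The nodes passed before it are \emph{pendant}. The climb is a path in $G_t$, and each pendant node $u$ has $a(u)\in(t,e(v)]$, so $a(u)$ lies in the window.

We split $P$ into \emph{offers}. Below, $\nu$ is the number of pendant nodes used by the prizes of an offer.
\begin{itemize}
\item An attachment point is \emph{near} if it is $\rho$ or its unit segment is open at time $t$. The prizes attached at one near point form a \emph{near offer}, of cost $\kappa=\nu$.
\item For any other attachment point, take the largest segment $J\in\mathcal S_c$ that contains it and is closed at time $t$. The prizes with the same $J$ form a \emph{far offer}, of cost $\kappa=\nu+10|J|$. In a regular stage its \emph{type} is the highest layer containing $J$.
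\end{itemize}
A near offer is covered at time $t$ by a tree of $G_t$ with $\kappa$ edges, rooted at its attachment point. A far offer is covered by a tree with at most $\kappa$ edges, rooted at any chosen node within distance $9|J|$ of $o(J)$. In the final stage the parent of $J$ is open, so we can also root such a tree at $\rho$: use at most $8|J|$ edges to reach the parent and $2|J|$ to traverse it.

Let $p^*_{I,c}$ be the expected total cost of the offers of the batches with span $I$.

\begin{lemma}
$\sum_Ip^*_{I,c}=O(m_c^2k\log n)$.
\end{lemma}
\begin{proof}
Different offers of a batch use different pendant nodes and segments. A far offer with $\nu\ge|J|$ costs at most $11\nu$. If $\nu<|J|$, take one of its prizes $v$. At time $e(v)$ the distance from $\rho$ to $o(J)$ through $v$ is at most $2+\nu+|J|-1\le4|J|$. So $J$ opens within the window. Hence the offers of a batch cost at most $11$ times the $\Gamma_c$-measure of its window. Now use $\Gamma_c\le Cm_c^2k\gamma$ and Lemma~\ref{lem:batch}.
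\end{proof}

Thus $(z^*,p^*)$ satisfies~\eqref{eq:inner} with $y^*$.

\section{Finding a purchase}\label{sec:search}

Fix an input to Proposition~\ref{prop:buy}.

\subsection{Columns and ledgers}

A \emph{claim} is a pair $(g,v)$ with $v\in U_g$. Its \emph{worth} is $\lambda_g/D_g$. A \emph{column} at $u$ consists of a time $t$, a row $D$, a tree of $G_t$ rooted at $u$, and a set of claims. Its claims $(g,v)$ have $D_g=D$ and $\fst(I_g)\ge t$. They involve at most $D$ nodes $v$, all covered by the tree at time $t$. The \emph{cost} of the column is the number of edges of its tree.

A weighted set $L$ of columns gives each claim a load $L(g,v)$, and a \emph{congestion}
\[
\widetilde L(g,v)=L(g,v)+\frac1{D_g}\sum_{v'}L(g,v').
\]
Define
\[
\wor(L)=\sum_{g,v}\frac{\lambda_g}{D_g}L(g,v),\qquad
\ip{L}{L'}=\sum_{g,v}\frac{\lambda_g}{D_g}L(g,v)\,\widetilde{L'}(g,v).
\]
The form is symmetric, so it is at most the worth of either argument times the maximum congestion of the other.

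A claim is \emph{blocked} by $L$ if its congestion is at least $1$. A \emph{ledger} is built by adding columns one at a time, with weights at most $1$, each using only claims that are not yet blocked. Both terms of the congestion then stay below $2$, so \emph{a ledger has congestion at most $4$}.

An offer of a batch with span $I\in\F$ gives a column with time $\fst(I)$. Its claims are the $(g,v)$ with $I_g\subseteq I$ and $v$ a prize of the offer in $U_g$. Weight each offer by the probability of its batch. The offers then have total worth $\val(z^*)$ and total cost $p_c^*(\F)$. By~\eqref{eq:inner}, their congestion is at most $5$. Call an offer \emph{good} if its worth is positive and at least $2\mu\kappa$. Under~\eqref{eq:test}, the good offers have total worth at least $W_0$.

The next lemma, proved in Appendix~\ref{app:fill}, adds columns at one node.

\begin{lemma}[Filling]\label{lem:fill}
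Given a node $u$, a time $t_0$, a ledger and a cap $\beta\in(0,\infty]$, a polynomial-time procedure \textsc{Fill} extends the ledger by columns at $u$ with times at least $t_0$. Their weighted worth is at most $\beta$, and each has cost $O(1/\mu)$ times its worth. Let $L$ be the resulting ledger. Either the added worth equals $\beta$, or $\wor(Y)\le2\ip YL$ for every weighted set $Y$ of good offers rooted at $u$ with times at least $t_0$.
\end{lemma}

\subsection{Remembering few histories}

We will build a walk step by step. Two partial walks that end at the same node can have different ledgers, and we cannot keep them all. We use the following abstraction, adapted from~\cite{HY,BN}.

A \emph{record} is a sequence of entries with a \emph{signature} from a finite set $\Sigma$. A search starts with the empty record and runs for $N$ steps. In each step a rule, possibly randomized, extends each stored record by one entry, in at most one way for each new signature. The search may order a record to \emph{idle}, and then all its extensions have the blank entry. The search may then discard records.

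A \emph{follower} starts at the empty record. In each step it picks an extension of its record, using any information available so far. If that extension is discarded, the search moves the follower to a stored record with the same signature. The follower \emph{receives} each appended entry and, at each move, all entries from the first position at which the two records differ.

\begin{lemma}[History search]\label{lem:hist}
For every sufficiently large integer $b$ and every $N\ge2$ there is a randomized search that stores $(N|\Sigma|)^{O(b^6)}$ records. Apart from calls to the rule, its running time is polynomial in this bound. Every follower receives $O(N(1+\log N/\log b))$ entries, and idles in at most $N/b$ steps in expectation.
\end{lemma}

The proof is in Appendix~\ref{app:hist}.

\subsection{The nested search}

Consider a regular stage. Fix a time $t_0$ and a metric space of $2^{O(bw)}$ nodes, called \emph{sites}. Distances and length budgets are integers of size $2^{O(bw)}$. All columns and offers in this subsection have times at least $t_0$. For $i=1,\dots,h$ put
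\[
N_i=2^{Q^iw+1},\qquad \Lambda_i=Q^iw/\log b\ge1,\qquad \pi_i=1/(C_0\Lambda_i),
\]
where $C_0$ is a large constant. Columns come in \emph{classes} $1,\dots,h$, and each class has its own ledger.

\para{Plans and tours.} A \emph{plan of tier $i$} is a sequence of steps. Each step moves to a site and adds columns of class $i$ there. The move is a direct hop or, if $i<h$, may be a \emph{fork}. A fork is a pair of plans of tier $i+1$ with the same endpoints, and its length is that of the longer one. The columns of both branches enter the ledgers. The \emph{credit} of a plan is $\sum_{j\ge i}2^{i-j}W_j$, where $W_j$ is the weighted worth of its columns of class $j$. This is the expected worth if one branch of every fork is chosen at random.

A \emph{tour of tier $i$} is a walk on the sites with weighted good offers, of classes $i,\dots,h$, rooted at its positions. We require that the set $Y_j$ of offers of class $j$ occupy at most $N_j$ positions and have congestion at most $5\pi_j$.

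\begin{lemma}[Nested search]\label{lem:nest}
There is a randomized polynomial-time procedure $\textsc{Search}_i$ with the following guarantee. Its input is two sites, a length budget at least their distance, a cap $\beta$, and ledgers $L_i,\dots,L_h$. It returns a plan of tier $i$ between the sites that respects the budget and extends the ledgers by columns from \textsc{Fill}. Its columns of class $j$ have worth at most $8^{j-i+1}\beta$. For every tour of tier $i$ between the sites, within the budget and of total worth $W\le\beta$,
\begin{equation}\label{eq:nest}
\E[\mathrm{credit}]\ \ge\ \frac W2-2\sum_{j\ge i}\ip{Y_j}{L_j}-O\Big(\frac{4^{h-i}}Q\Big)\beta .
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $i$.

\para{The procedure.} For each positive multiple $\beta'\le\beta$ of $\beta/Q$, run Lemma~\ref{lem:hist} for $4N_i$ steps. A record is a partial plan, and an entry is the list of columns added in one step. The signature consists of the current site, the length allotted so far, and the accumulated credit. The credit of each step is rounded down to a multiple of $\beta/(QN_i)$.

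The rule tries every next site and every length that permits the move and fits the budget. If $i<h$, it forms a fork by calling $\textsc{Search}_{i+1}$ twice in succession with that length and cap $\beta/N_i$. It then calls \textsc{Fill} at the new site for class $i$, with cap $\beta'/N_i$. Every call sees the input ledgers, extended by the columns of the record and of the earlier calls of this step. An idle record only hops. We return a plan of largest credit that ends at the required site.

The bound on the worth follows by induction. We have $N_i,|\Sigma|\le2^{O(bw)}$, so each invocation makes $2^{O(b^7w)}$ calls. The recursion has depth $h\le b$. The total time is $2^{O(mw)}\poly(n)=\poly(n)$.

\para{The follower.} Fix a tour. Let $\beta'$ be the least positive multiple of $\beta/Q$ that is at least $\wor(Y_i)$. Cut the tour into $4N_i$ pieces, splitting the weights of offers when needed. Each piece is a subwalk carrying offers of classes above $i$, of worth at most $\beta/N_i$, followed by offers of class $i$ at its last position, of worth at most $\beta'/N_i$. This is possible because each of the two caps forces at most $N_i$ cuts, and the positions of $Y_i$ force at most $N_i$ more. Pieces may be empty.

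At each step the follower takes the signature produced by the move that has the endpoint and the length of the next piece. Moves between records preserve the signature. So the follower ends at the required site, with the sum of the rounded credits of these moves.

Consider a step that is not idle, and condition on the past. Apply the induction hypothesis to both branches of the fork, and Lemma~\ref{lem:fill} to the call of \textsc{Fill}. The expected credit is at least the worth of the piece in class $i$, plus half its worth in the higher classes, minus two terms. One is the error term of tier $i+1$, with cap $\beta/N_i$. The other is twice the inner product of the piece with the ledgers at the end of the step, taken class by class.

\para{The losses.} Any such ledger consists of the input ledger, entries that the follower has received, and the entry computed in the current step. There are $O(N_i\Lambda_i)$ entries of these kinds in the whole run. The pieces of class $j$ sum to $Y_j$. So the inner products sum to at most $\sum_j\ip{Y_j}{L_j}$, plus the inner products of the $Y_j$ with each of these entries.

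An entry has worth at most $\beta'/N_i$ in class $i$. The loss in that class is therefore $O(\pi_i\Lambda_i)\beta'$. For large $C_0$ this is at most $\beta'/2\le\wor(Y_i)/2+\beta/Q$. In class $j>i$ an entry has worth at most $2\cdot8^{j-i}\beta/N_i$. The loss in those classes is
\[
\sum_{j>i}O(\pi_j\Lambda_i8^{j-i})\beta=\sum_{j>i}O\big((8/Q)^{j-i}\big)\beta=O(\beta/Q).
\]
Rounding loses at most $4\beta/Q$. Idling loses at most $(4N_i/b)(2\beta/N_i)\le8\beta/Q$ in expectation. If $\epsilon_i'\beta$ denotes the error term of tier $i$, we get $\epsilon'_i\le4\epsilon'_{i+1}+O(1/Q)$, which proves~\eqref{eq:nest}.
\end{proof}

Columns of different classes may make the same claims. The forks keep this from destroying the gain.

\begin{lemma}\label{lem:select}
Take a plan of tier $1$ with credit $Z$, built from empty ledgers. Choose a random branch of each fork. Keep each column on the chosen branches independently with probability $1/16$ times its weight. If the chosen walk is seeded and reached by time $t_0$, then seeding the kept trees gives expected gain at least $Z/32$, at expected additional cost $O(Z/\mu)$.
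\end{lemma}
\begin{proof}
The cost bound is immediate. For numbers $a_i\in[0,1]$ we have $\min\{1,\sum_ia_i\}\ge\sum_ia_i-\sum_{i<j}a_ia_j$. Apply this to each request, together with inclusion--exclusion on its targets. The gain is at least the worth of the kept columns minus the sum of their pairwise inner products. The expected worth is $Z/16$.

Condition on the branches containing a given column of class $j$ being chosen. This involves only forks of tiers below $j$. So a column of class $j'\ge j$ is on the chosen branches with probability at most $2^{j-j'}$. Every ledger has congestion at most $4$. The expected sum of inner products is therefore at most $16^{-2}\cdot4\cdot2\cdot Z=Z/32$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:buy}}

We generate polynomially many random \emph{candidates}. Each consists of a plan with credit $Z$, whose walk can be seeded and connected to $\rho$ at a fixed \emph{shared cost} $\sigma$. Lemma~\ref{lem:select} turns it into a set $B$. We will exhibit a subfamily of candidates and a number $\phi\ge1/\poly(n)$ with
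\begin{equation}\label{eq:goal}
\sum\E[Z]=\Omega(\phi W_0)\qquad\text{and}\qquad\sum\sigma=O(\phi k\alpha).
\end{equation}
This suffices. For large $C$, the expectations of $\gain(B)-|B|/\big(C(1/\mu+k\alpha/W_0)\big)$ then sum to $\Omega(\phi W_0)$ over the subfamily. Since $\gain(B)\le\poly(n)W_0$, one of these quantities is positive with probability at least $1/\poly(n)$. We can test for this, and we repeat polynomially many times.

\para{Near candidates.} For each node $u$ and each $t_0$ such that $u$ is within distance $4$ of $\rho$ in $G_{t_0}$, run \textsc{Fill} at $u$ from an empty ledger with no cap. The shared cost is at most $4$. Take the least such $t_0$, and let $Y$ be the good near offers at $u$. Then $\wor(Y)\le2\ip YL\le10Z$. There are at most $k$ attachment points. So if the good near offers have worth at least $W_0/2$, we obtain~\eqref{eq:goal} with $\phi=1$.

In the final stage all far offers can be rooted at $\rho$ and treated in the same way, so that stage is complete. It remains to consider a regular stage whose good far offers have worth at least $W_0/2$.

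\para{Far candidates.} Try all times $a\le t_0$, all powers of two $\Delta\le2k$, and all nodes $o$ within distance $4\Delta$ of $\rho$ in $G_{t_0}$. The sites are $o$ and $C2^{bw}\log n$ random nodes of the ball of radius $4\Delta$ about $o$ in $G_a$. As $w\ge\sqrt{\log n}$, there are $2^{O(bw)}$ sites. Distances are those of $G_a$, rounded up to multiples of the unit $2^{-bw-1}\Delta$. Run $\textsc{Search}_1$ from $o$ with empty ledgers and length budget $20\Delta$. Try every end site, and every power of two $\beta$ within a polynomial factor of $W_0$. The shared cost is at most $24\Delta$.

\para{The tours.} Fix $j'\le m+b$ and a segment $J'$ of layer $j'$. Consider the candidates for which $a$ is the value of its ear, $t_0$ is the time when it opens, $o=o(J')$ and $\Delta=|J'|$. We serve the good far offers inside $J'$ whose type is $j'-d$ for some $d\in[1,b]$, and call $d$ their \emph{depth}. Assume there is such an offer. The segment $J'$ is open at the time of each of them, so their times are at least $t_0$.

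Let $J_1,J_2,\dots$ be the segments of layer $\max\{0,j'-b\}$ in $J'$, in order. By~\eqref{eq:local}, with high probability every $\mathrm{Ball}(J_i^+)$ contains a site. Such a site is within distance $9|J_i|$ of $o(J_i)$. The walk from $o$ through these sites has length at most $19\Delta$. Rounding adds at most $\Delta$, because by~\eqref{eq:local} the unit is at most each $|J_i|$. Root an offer with segment $J$ at the site of the first $J_i$ inside $J$. This site is within distance $9|J|$ of $o(J)$, as required.

Give an offer of depth $d$ the least class $i$ with $d\le Q^i$, and multiply its weight by $\pi_i$. By~\eqref{eq:local}, class $i$ occupies at most $N_i$ positions. Its congestion is at most $5\pi_i$. So we have a tour of tier $1$, of some worth $W$. One of the caps tried satisfies $W\le\beta\le2W+W_0/n^C$. Since $4^h/Q=2^{-h}$ is small, Lemma~\ref{lem:nest} gives $\E[Z]\ge W/4-W_0/n^C$.

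\para{Adding up.} A good far offer has type less than $m$. It therefore appears in one tour at each depth $d=1,\dots,b$. Class $i$ contains at least $Q^i/2$ of these depths, so the multipliers of the offer sum to at least
\[
\sum_{i=1}^h\frac{Q^i}2\,\pi_i=\frac{h\log b}{2C_0w}=\frac{3h^3}{2C_0w}.
\]
With $\phi=h^3/w$ we get $\sum\E[Z]=\Omega(\phi W_0)$. Each of the $m+b$ layers used has total length at most $2k$. So $\sum\sigma=O(mk)=O(k\log n/w)=O(\phi k\alpha)$. This is~\eqref{eq:goal}. \qed

\begin{thebibliography}{99}\small
\bibitem{BP} N.~Bansal and K.~Pruhs. The geometry of scheduling. \emph{SIAM J. Comput.}, 2014.
\bibitem{BN} A.~Belgi and Z.~Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
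\bibitem{CNS} M.~Charikar, J.~Naor and B.~Schieber. Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Trans. Netw.}, 2004.
\bibitem{CP} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. \emph{FOCS}, 2005.
\bibitem{Chen} N.~Chen. On the approximability of influence in social networks. \emph{SIAM J. Discrete Math.}, 2009.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{EHK} H.~Esfandiari, M.~Hajiaghayi, J.~K\"onemann, H.~Mahini, D.~Malec and L.~Sanit\`a. Approximate deadline-scheduling with precedence constraints. arXiv:1507.00748, 2015.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{STOC}, 2003.
\bibitem{Garg} N.~Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. \emph{STOC}, 2005.
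\bibitem{GKR} N.~Garg, G.~Konjevod and R.~Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{J. Algorithms}, 2000.
\bibitem{GL} S.~Goldberg and Z.~Liu. The diffusion of networking technologies. \emph{SODA}, 2013. Full version arXiv:1202.2928.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HY} Hajiaghayi and Yun. Their $O(\log n\log g)$-approximation for group Steiner tree, as described in~\cite{BN} (reference 16 there).
\bibitem{IW} M.~Imase and B.~Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.}, 1991.
\bibitem{KKT} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{KPS} S.~Khuller, M.~Purohit and K.~Sarpatwar. Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems. \emph{SODA}, 2014.
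\bibitem{KSS} J.~K\"onemann, S.~Sadeghian and L.~Sanit\`a. Better approximation algorithms for technology diffusion. \emph{ESA}, 2013.
\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. \emph{STOC}, 2010.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:batch} (Batches)}\label{app:batch}

\para{Random cells.} Place time $t$ at the point $f\cdot\gamma([1,t])+\zeta$, where $f$ is uniform in $\{1,2,4\}$ and $\zeta$ is uniform in $[0,8)$. Divide $[0,64)$ recursively into eight equal half-open \emph{cells}, until they are shorter than $1/(16n)$. The depth is $O(\log n)$. The children of a cell $R$ are $R_1,\dots,R_8$, and $|R|$ is its length. A window whose endpoints lie in $R$ has $\gamma$-measure at most $|R|$.

Two distinct times are \emph{separated} if they lie in distinct, nonadjacent children of one cell. This has probability at least $1/6$. Indeed, for one value of $f$ their distance is in $[2g,4g)$, where $g\le1$ is a power of $8$. They then share a cell of length $8g$ with probability at least $1/2$.

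Let $M(R)$ count the prizes for which $T(v)$ lies to the left of $R$ and $e(v)$ lies to its right. This count can only grow as we descend. Call $R$ \emph{active} for row $D$ if $M(R)<D\le2\max_iM(R_i)$. The number of rows for which $R$ is active is at most
$O(1)+\sum_i\log\frac{1+M(R_i)}{1+M(R)}$.
Multiplied by $|R|=8|R_i|$, the logarithms telescope down the tree. Therefore
\begin{equation}\label{eq:active}
\sum_D\ \sum_{R\text{ active for }D}|R|=O(\log n).
\end{equation}

\para{The batches of row $D$.} For an active $R$ and $i\le6$, the \emph{pool} $(R,i)$ consists of the prizes with $e(v)\in R_{i+2}\cup\dots\cup R_8$ and with $T(v)$ in $R_i$ or to its left. For $s\in R_i\cup R_{i+1}$ let $n_{R,i}(s)$ be the number of these prizes with $T(v)\le s$, capped at $D$. Let $\bar n_{R,i}$ be the size of the pool, capped at $D$. It equals $n_{R,i}(s)$ for $s\in R_{i+1}$. Put $\bar n_{R,0}=\bar n_{R,7}=0$.

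Each cell has a \emph{slack} $\chi(R)\le D$, and the top cell has slack $D$. The children of an inactive cell inherit its slack. For an active cell put
\[
\chi(R_{i+1})=\max\{\chi(R)/2,\ \bar n_{R,i}\}\qquad(0\le i\le7).
\]
For each pool $(R,i)$ and each power of two $j$ with $\max\{1,\chi(R)/200\}\le j\le\bar n_{R,i}$, form a batch. Its prizes are the $j$ prizes of the pool with least $T$. Its span consists of the times $s\in R_i\cup R_{i+1}$ of row $D$ with $j\le n_{R,i}(s)<2j$.

We then truncate. Delete $s$ from the spans belonging to $R$ if the untruncated batches of the proper ancestors of $R$ have total size at least $D$ at $s$. That total is nondecreasing in $s\in R$, so spans remain spans. Batches with empty spans are dropped.

\para{Windows.} An active cell has at most $O(1)+\sum_i\log(\chi(R_i)/\chi(R))$ batches. Weighted by $|R|$, the logarithms telescope to a nonpositive sum, because no slack exceeds that of the top cell. The window of a batch has its endpoints in its cell. So~\eqref{eq:active} gives the second property.

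\para{Sizes.} Fix a time $s$ of row $D$. Each cell has at most two batches containing $s$. After truncation the total size is therefore at most $3D$, and at least the smaller of $D$ and the untruncated total. A prize $v$ can be used at $s$ only by the cell that has $s$ and $e(v)$ in different children. So it is used at most twice.

For the lower bound, rank the prizes alive at $s$ by decreasing deadline. Take a prize $v$ with rank in $(D/2,D]$ such that $s$ and $e(v)$ are separated, say in the cell $R$, with $s\in R_i$. The prizes counted by $M(R)$ precede $v$, so $M(R)<D$. The prizes up to and including $v$ are counted by $M(R_{i+1})$, so $M(R_{i+1})>D/2$. Hence $R$ is active and $v$ is in the pool $(R,i)$. Let $X\le D$ be the number of such prizes. Then $\E[X]\ge D/12$.

Now sum over the active cells $R$ that contain $s$, where $s\in R_i$. Put $a_R=n_{R,i}(s)$, or $0$ if $i>6$, and put $a'_R=\bar n_{R,i-1}$. We have $\sum a_R\ge X$. The next slack along the chain is at most $\chi(R)/2+a'_R$, so $\sum\chi(R)\le2D+2\sum a'_R$. The untruncated total at $s$ is at least
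\[
\sum_R\Big(\frac{a_R+a'_R}2-\frac{\chi(R)}{100}\Big)\ge\frac X2-\frac D{50}.
\]
The right side is less than $D$, so the bound survives truncation. Its expectation is at least $D/24-D/50\ge D/50$. \qed

\section{Proof of Lemma~\ref{lem:fill} (Filling)}\label{app:fill}

Call a column \emph{dense} if its worth is positive and at least $\mu$ times its cost. Suppose a dense column at $u$ uses only unblocked claims. We show how to find an unblocked column of positive worth whose cost is $O(1/\mu)$ times its worth.

Try every time $t\ge t_0$, row $D$ and cost $\kappa<n$. Give each node the total worth of its unblocked claims that are eligible for this time and row, divided by $\mu$. If $\kappa=0$, take the $D$ heaviest nodes covered by $u$.

Otherwise the dense column covers weight at least $\kappa$ on at most $D$ nodes. Erase all weights below $\kappa/(2D)$, which leaves it weight at least $\kappa/2$. As in~\cite{KPS}, we next make the weights additive. While some node covers unassigned weight at least $1/8$, call it a \emph{center} and assign that weight to it. The dense tree has at most $2\kappa$ nodes, so at least $\kappa/4$ of its weight gets assigned. The centers receiving this weight are within distance $2$ of the tree in $G_t$.

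Give a center with assigned weight $\omega$ the profit $\min\{\kappa,\lfloor8\omega\rfloor\}$. Since $\lfloor8\omega\rfloor\ge\max\{1,4\omega\}$, at most $\kappa$ of those centers have total profit at least $\kappa$. So some tree through $u$ with at most $3\kappa$ edges has profit at least $\kappa$. Attaching polynomially many zero-cost leaves turns the search for such a tree into a rooted $k$-MST problem, which has a constant-factor approximation~\cite{Garg}. We obtain a tree with $O(\kappa)$ edges that covers weight at least $\kappa/8$. A minimal set of covered nodes with this weight has at most $\lceil D/4\rceil\le D$ members. It defines the required column.

\textsc{Fill} repeats this search. It adds each column with weight $1$, or with the smaller weight that exactly reaches the cap. A column of weight $1$ blocks at least one new claim, so there are polynomially many repetitions. Suppose the search fails before the cap is reached. Then every good offer at $u$ with time at least $t_0$ has more than half its worth on blocked claims, since otherwise its unblocked part would be dense. Its inner product with $L$ is therefore at least half its worth. Summing over $Y$ finishes the proof. \qed

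\section{Proof of Lemma~\ref{lem:hist} (History search)}\label{app:hist}

The idea is to compress old parts of the records at random times. A part is expensive to store only if it carries information about the current signature, and the total of that information over all scales is small. Put $d=1+\lceil\log_bN\rceil$ and $K=\lceil2^{b^2}|\Sigma|^{1/d}\rceil$.

\para{Blocks.} A \emph{block} of scale $i$ is an interval $(jb^i,(j+1)b^i]$ of positions. If $i\ge1$ and the block ends at position $u$, its \emph{period} consists of the steps in $(u+b^{i-1},u+b^i]$. We keep the past positions partitioned into blocks. A new position is a block of scale $0$, and at the first step of its period a block replaces its $b$ children. The partition has at most $3bd$ parts. It includes every block whose period is running, and there is at most one of these per scale.

\para{Codes.} Records are stored at the leaves of a tree with one level for each part, and a leaf holds at most one record per signature. An edge carries the entries of its part and an integer \emph{code}. We maintain that each node has at most one outgoing edge of code $0$, which carries only blanks, and that $\sum K^{-\mathrm{code}}\le1$ over its other outgoing edges. The \emph{profile} of a record is its sequence of codes, and $X$ is their sum. A record idles exactly when $X>b^4d$. Each step has three parts.
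\begin{enumerate}
\item \emph{Extend.} The blank entry of an idle record gets code $0$. A leaf has at most $|\Sigma|^2$ other extensions, and they get code $2d$.
\item \emph{Merge.} When a block replaces its children, contract their $b$ levels. A path of zeros gets code $0$. Any other path gets the sum of its codes plus $1$. The invariant persists because $K\ge2^b$.
\item \emph{Clean.} Pick at most one scale, choosing $i\ge1$ with probability $b^{1-i}/2$. If a block of that scale is in its period and has not been cleaned, clean it as described next.
\end{enumerate}

\para{Cleaning.} The \emph{key} of a record is its signature together with its profile. Fix a block in its period and a record. Let $u$ be the tree node of the record just before the block. Let $A$ be the set of children of $u$ through which some record with the same key passes. Before the scale is picked, we choose a distribution $q_u$ on the children of every such node $u$, for all blocks in their periods.

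To clean the block, draw an independent sequence $u_1,u_2,\dots$ from each $q_u$. Let $j$ be the first index with $u_j\in A$, and put $\kappa'=2+\lceil2\log_Kj\rceil$. Let $\kappa$ be the present code of the block in the record.
\begin{itemize}
\item If $\kappa=0$, nothing changes.
\item If $0<\kappa<\kappa'$, the code becomes $\kappa+1$.
\item Otherwise all records through $u$ with this key are replaced by one record with this key that passes through $u_j$. It is stored under a new copy of $u_j$, labeled $j$, whose edge has code $\kappa'$. Its later codes are unchanged.
\end{itemize}
The invariant persists, since $1/K+\sum_jK^{-2}j^{-2}\le1$. We need to draw only $K^{\kappa}$ samples. In every case the new code is at most $\min\{\kappa+1,\kappa'\}$, and by Jensen's inequality
\begin{equation}\label{eq:jensen}
\E[\kappa']\le3+2\log_K(1/q_u(A)).
\end{equation}

A block of scale $i$ is cleaned at most once, and a move then affects at most the last $2b^i$ positions. So a follower receives at most $N(1+2d)$ entries.

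\para{The number of records.} Trace a record back through extensions and moves to the last step $t$ at which it was not idle. Just after that extension, $X\le b^4d+2d$. Later, $X$ grows only when a block with a nonzero code is merged or cleaned, and by at most $1$ each time. Such a block starts by position $t$, and its period ends at or after step $t$. There are at most three of these per scale. Hence $X\le2b^4d$ always.

The number of profiles is thus at most $\binom{2b^4d+3bd}{3bd}\le2^{b^2d}$, and the number of keys is at most $K^d$. By the invariant, at most $K^{X}$ leaves have a given profile. So there are $K^{O(b^4d)}=(N|\Sigma|)^{O(b^6)}$ records.

\para{Choosing the distributions.} For a record, let $c_i=\log_K(1/q_u(A))$ for the block of scale $i$ that is in its period, and $c_i=0$ if there is none. We claim that the $q_u$ can be chosen so that
\begin{equation}\label{eq:info}
\sum_ic_i=O(d)\qquad\text{for every stored record.}
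\end{equation}
The sum is convex in the $q_u$. By the minimax theorem, it suffices to bound its expectation for an arbitrary distribution on the records.

For a random record, let $Z$ be its key, and let $U_i$ and $U_i'$ be its tree nodes just before and just after the block of scale $i$. Take $q_u$ to be the law of $U_i'$ given $U_i=u$. Given also $Z$, the law of $U_i'$ is supported in $A$, so its relative entropy from $q_u$ is at least $\log_K(1/q_u(A))$. With information measured in base $K$, this gives
\[
\E[c_i]\le I(U_i';Z\mid U_i)=I(U_i';Z)-I(U_i;Z).
\]
The blocks are disjoint, and each tree node determines its ancestors. So these differences sum to at most the entropy of $Z$, which is at most $d$.

Mixing each $q_u$ equally with the uniform distribution adds at most $d$ to the sum and keeps all probabilities away from zero. Minimizing the maximum of the sum over the records, to additive error $1$, is then a convex program that we solve in time polynomial in the number of records. This proves~\eqref{eq:info}.

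\para{Idling.} Fix a follower. Let $\Theta_0\le2dN$ be the sum of its codes at scale $0$. For $i\ge1$, let $\Theta_i$ be the sum of its codes for the blocks of scale $i$ whose periods end by step $N$, each taken at the end of its period. Let $c_{i,t}$ be its value of $c_i$ in step $t$.

A block escapes cleaning with probability at most $e^{-(b-1)/2}\le1/(2b)$. This event is independent of the codes of its children, which are fixed before its period starts. The scale picked in step $t$ is independent of $c_{i,t}$. So~\eqref{eq:jensen} gives
\[
\E[\Theta_i]\le b^{1-i}\sum_t\E[c_{i,t}]+\frac{4N}{b^i}+\frac{\E[\Theta_{i-1}]}{2b}.
\]
Multiply by $b^i$, sum over $i$, and use~\eqref{eq:info}. We obtain $\sum_ib^i\,\E[\Theta_i]=O(bdN)$.

During its period, the code of a block exceeds the sum of its children's codes by at most $2$. Each code counted in $\Theta_i$ therefore contributes to $X$, directly or through its parent, for at most $3b^{i+1}$ steps. Summed over all steps, the follower's values of $X$ have expectation $O(b^2dN)$. By Markov's inequality, the expected number of steps with $X>b^4d$ is $O(N/b^2)\le N/b$. \qed

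\end{document}
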